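# Price Formation by No-Regret Spread-Based Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Kale showed that a market maker can learn the best spread-based strategy when prices are given from outside. They left open the case in which its trades move the price. We determine the price that such learners produce in a model with continuous prices, linear permanent impact and bounded order flow.

Every nonconstant stationary ergodic flow has a unique competitive mixture of spreads. All learners with sublinear regret on the observed prices, and sublinear total change in their weights, earn the profit rate $c$ of this mixture. For every spread $b$ that the mixture uses, the price makes swings larger than $b$ at rate $c/b^2$, as a Brownian motion would. If the flow has swings of all sizes in its range, the price path converges in time average to a path that does not depend on the learning algorithm. We also find the equilibrium impact curve, up to absolute constants in general and exactly for a family of power-law flows. The proofs rest on a deterministic stability inequality, which holds although the underlying game is not monotone.

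## 1 Introduction

If the liquidity in a market comes from algorithms that learn which spread to quote, what will prices look like? A market maker (MM) profits from oscillations of the price, and its trades damp those oscillations. As weight moves toward a successful spread, the price changes, and so does the ranking of the spreads. It is not clear that this feedback settles, or that different algorithms settle in the same place.

Abernethy and Kale [1] studied the problem without the feedback. Their *spread-based strategy* $S(b)$ keeps a window of width $b$ around the price, buys below it and sells above it. Their master algorithm mixes these strategies and has regret $O(\sqrt T)$. They point out that exogenous prices are a strong assumption when the MM supplies most of the liquidity, and they leave its removal to future work.

We keep their strategies and their notion of regret, and let the price clear the market. The input is now an *order flow* $f_t$, measured by the price it would produce without the MMs. The actual price is $p_t=f_t+\lambda H_t$, where $H_t$ is the MMs' inventory. A *swing* of a path is a matched rise and fall, defined in Section 3.1. Our main result is the following.

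**Theorem 1** *Let $\lambda>0$, and let $(f_t)$ be a nonconstant stationary ergodic process in $[0,1]$. There are a distribution $w^*$ over spreads and a number $c>0$, depending only on $\lambda$ and the law of $f$, for which the following holds almost surely. Suppose the MMs mix spread-based strategies with regret at most $o(T)$ on the observed prices, and with total weight change $o(T)$. Then:*

1. *Their profit per round tends to $c$.*
2. *The number per round of price swings larger than $b$ tends to $c/b^2$ for every $b\in\operatorname{supp}w^*$. For every $b>0$ its limit superior is at most $4c/b^2$.*
3. *If the limiting distribution of the flow's swing sizes has support $[0,1]$, then $\frac1T\sum_{t\le T}|p_t-p_t^*|\to0$, where $p^*$ is the price produced by the fixed mixture $w^*$.*

The Multiplicative Weights master algorithm of [1], run on a fine grid of spreads, meets both hypotheses. With exogenous prices, low regret only bounds profit from below. Here it fixes profit from both sides and, under the condition in part 3, fixes the price. Randomness of the flow is used only to make its statistics stable over time, and Theorem 3 gives a finite-time bound for an arbitrary sequence.

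We also describe the limit. A flow swing of size $v$ becomes a price swing of size $I^*(v)$, and Theorem 4 gives $I^*$ within absolute constants for every distribution of swings. The support of $w^*$ can be a single point or a wide interval. For power-law swings with tail exponent $\alpha<2$ and large $\lambda$, it is an interval, over which $I^*(v)$ is exactly proportional to $v^{\alpha/2}$ (Theorem 5). Finally, $m$ equal competitors who account for their own impact earn $c(1+O(\sqrt{\lambda/m}))$ when $m\ge\lambda$ (Corollary 1).

**Related Work** The model of [1] builds on Chakraborty and Kearns [7]. Later work adds inventory limits, partial feedback and persistent orders [24, 5, 16, 6], and bounds the regret of a single MM. Foscari et al. [9] study a maker and a taker who learn under an impact function whose square-root form is assumed.

Closest in aim are Onger and Foscari [20]. In a quoting game without inventory, and under a regularity condition, they show that no-internal-regret learners bring time-averaged prices near the Nash price envelope. We treat a different game, with inventory, and need only external regret. In Bertrand competition, low external regret is compatible with high prices [18, 15]. Our Lemma 6 strengthens, for the present game, the property known as global neutral stability [11], a weak form of variational stability [17].

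The window of $S(b)$ is the *play operator* of hysteresis theory, a mixture is a *Prandtl–Ishlinskii operator*, and swings are *rainflow cycles*. Lemmas 1–3 are versions of classical facts about these objects [4, 13]. We prove them for completeness.

The idea that liquidity providers turn persistent flow into diffusive prices appears in [3, 23]. Impact laws have been derived by imposing efficiency or diffusivity [8, 12, 2], and diffusivity has been derived by imposing concave impact [21]. Tóth et al. [22] obtain square-root impact from linearly growing depth. Here both the impact curve and the Brownian swing counts are consequences of low regret.

## 2 The Market Framework

A *path* is a nonnegative sequence with $x_0=0$. The window of width $b\ge0$ driven by $x$ is $[a_t^x(b),a_t^x(b)+b]$, where $a_0^x(b)=0$ and
$$a_t^x(b)=\max\{x_t-b,\ \min\{a_{t-1}^x(b),x_t\}\}. \tag{1}$$
Thus $0\le a_t^x(b)\le x_t$. Its total upward movement is $Q_t^x(b)=\sum_{s\le t}(a_s^x(b)-a_{s-1}^x(b))_+$.

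The strategy $S(b)$ posts one share per unit of price outside the window driven by $p$. When the left endpoint rises through $y$ it sells at $y+b$, and when the endpoint falls through $y$ it buys at $y$. Write $a_t=a_t^p$. The strategy's inventory is $-a_t(b)$, and its value is
$$V_t(b)=bQ_t^p(b)+\tfrac12a_t(b)^2-p_ta_t(b).$$

A *mixture* is a probability measure on spreads in $[0,1]$. In round $t$ the MMs choose a mixture $w_t$. As in [1], they post the $w_t$-weighted limit orders, and use a market order of size $\int a_{t-1}\,d(w_{t-1}-w_t)$ to adjust to the new weights. Their inventory becomes $H_t=-\int a_t\,dw_t$.

At price $p$ the other traders wish to hold $(f_t-p)/\lambda$ shares, where $f_0=0$ and $f_t\in[0,1]$. The market clears when
$$p_t+\lambda\int a_t(b)\,w_t(db)=f_t. \tag{2}$$
By (1), the left side is continuous and strictly increasing in $p_t$, so there is a unique solution, and it lies in $[0,f_t]$. Setting $\lambda=0$ in (2) gives exogenous prices. Large $\lambda$ means that the MMs supply most of the liquidity.

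Let $V$ be the MMs' final value. Their *regret* and *movement* are
$$R=\max_{b\in[0,1]}V_T(b)-V,\qquad M=\sum_{t=2}^T\|w_t-w_{t-1}\|_1 .$$
Put $g_t(b)=b\,(a_t(b)-a_{t-1}(b))_+\in[0,1]$. Then
$$\Big|V_T(b)-\sum_tg_t(b)\Big|\le\tfrac12,\qquad \Big|V-\sum_t\int g_t\,dw_t\Big|\le\tfrac12+\tfrac32M. \tag{3}$$
For the second bound, the limit orders bring in $\int(g_t+\frac12a_t^2-\frac12a_{t-1}^2)\,dw_t$ in round $t$. Summing the squares by parts costs at most $M/2$, and the market orders cost at most $M$.

**Assumptions of the model.**

**(1)** Prices and quantities are continuous, and there are no fees.

**(2)** Market orders execute at $p_t$. Any execution price in $[0,1]$ gives the same results.

**(3)** The flow is bounded and does not depend on the MMs' actions. The other traders respond to the price only through their linear demand.

**(4)** Regret is measured on the observed prices, so it describes a price taker. Section 4.3 treats MMs who account for their own impact.

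## 3 Mixtures of Spread-Based Strategies

We first reduce the market with a fixed mixture to a static game, and then prove that this game is stable. Proofs that are sketched or omitted here are given in Appendix A.

### 3.1 Swings and impact

**Lemma 1** *(a) $a_t^x(b)$ is 1-Lipschitz in $b$. (b) Two windows of equal width that start within $\delta$ of each other, and are driven by inputs within $\delta$ of each other, stay within $\delta$. (c) If the inputs coincide, the windows' total upward movements differ by at most their initial distance.*

PROOF: Maxima and minima are 1-Lipschitz in the sup norm, which gives (a) and (b). In (c) the gap between the windows never grows and never changes sign. So the absolute differences of their increments sum to at most the initial gap. □

Define the *depth* and the *impact curve* of a mixture by
$$D_w(\ell)=\ell+\lambda\int(\ell-b)_+\,w(db),\qquad I_w=D_w^{-1}.$$
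The curve $I_w$ is concave, with slopes in $[\frac1{1+\lambda},1]$. We can write
$$I_w(v)=v-\int(v-z)_+\,\nu_w(dz),\qquad \nu_w([0,z])=1-\frac1{1+\lambda w([0,I_w(z)])}. \tag{4}$$
The measure $\nu_w$ has mass $\lambda/(1+\lambda)$, and it is at most $\lambda$ times the image of $w$ under $D_w$. We call the points of its support, $D_w(\operatorname{supp}w)$, the *knots*. Conversely, a concave function that vanishes at 0, has slopes in this range, and has slope $\frac1{1+\lambda}$ beyond 1 is the impact curve of a mixture.

**Lemma 2** *For a path $x_0,\dots,x_t$ there is a unique multiset of positive numbers $\ell_j$, its **swings**, such that $Q_t^x(b)=\sum_j(\ell_j-b)_+$ for all $b\ge0$. There are at most $t$ swings, and none exceeds $\max_sx_s$. If $y_s=x_s+\lambda\int a_s^x\,dw$ for all $s$, then the swings of $y$ are the numbers $D_w(\ell_j)$.*

PROOF:[Sketch] A shortest monotone leg, followed by the return to its starting level, restores every window. We delete this loop from both paths and use induction. □

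The slope of $v\mapsto(I_w(v)-b)_+$ jumps from 0 to at most 1 and then decreases. Hence this function equals $\int(v-z)_+\rho_b(dz)$ for a signed measure with $\|\rho_b\|_1\le2$.

**Lemma 3** *For $x$ and $y$ as in Lemma 2,*
$$Q_t^x(b)=\int Q_t^y(z)\,\rho_b(dz),\qquad x_t=y_t-\int a_t^y(z)\,\nu_w(dz).$$

### 3.2 Structural properties of equilibrium mixtures

A *swing measure* is a nonzero measure $n$ on $(0,1]$ of mass at most 1. It counts swings of the flow per round. Write $N(v)=n((v,\infty))$. By Lemma 2, the profit rates of $S(b)$ and of the whole mixture, in the market made by $w$, are
$$u_w(b)=b\int(I_w(v)-b)_+\,n(dv),\qquad \pi(w)=\int u_w\,dw .$$

To rewrite $\pi$, integrate the identity $b(\ell-b)_+=\ell(\ell-b)_+-2\int_0^\ell(y-b)_+dy$ against $\delta_0+\lambda w$. The right side becomes $\ell D_w(\ell)-2\int_0^\ell D_w$. For $\ell=I_w(v)$ we have $\int_0^\ell D_w+\int_0^vI_w=\ell v$. Therefore
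$$\lambda\pi(w)=\int\Big(2\int_0^vI_w-vI_w(v)\Big)\,n(dv). \tag{5}$$
So $\pi$ is affine in the impact curve, $u_w(b)$ is convex in it, and both depend only on its restriction to $[0,1]$.

**Definition 1** *A mixture $w$ is an **equilibrium** if $u_w(b)\le\pi(w)$ for all $b$.*

For example, let $n=\delta_v$. Then $\delta_{v/(2+\lambda)}$ is an equilibrium with profit $v^2/(2+\lambda)^2$. A cartel using $\delta_{v/2}$ would earn $v^2/(4+4\lambda)$. For small $b\ne b'$, the mixtures $w=\delta_b$ and $w'=\delta_{b'}$ satisfy
$$\int(u_w-u_{w'})\,d(w-w')=\frac{\lambda(b-b')^2}{1+\lambda}>0.$$
A monotone game requires the opposite sign, so the theory of such games does not apply.

**Lemma 4** *An equilibrium $w^*$ exists, and its profit $c=\pi(w^*)$ is positive. Denote its associated objects by stars. Then $\operatorname{supp}w^*\subset(0,1)$, and $(u^*)'=0$ wherever $u^*=c$. Every knot $z$ satisfies $I^*(z)^2N(z)=c$, and in particular $z<1$.*

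PROOF: The mixtures form a weakly compact convex set, and $u_w(b)$ is jointly continuous. The best-response map therefore has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [10] it has a fixed point.

We have $c=\max u^*>0$, and $u^*=c$ on $\operatorname{supp}w^*$. Also $u^*$ vanishes at 0 and on $[1,\infty)$. Let $n^*$ be the image of $n$ under $I^*$. The right derivative of $u^*$ is
$$(u^*)'(y)=\int_{x>y}(x-2y)\,n^*(dx), \tag{6}$$
and the left derivative is no larger. At a maximum $b$, both must vanish. Then (6) gives $b^2n^*((b,\infty))=u^*(b)=c$. □

Fix an equilibrium $w^*$. We will see that it is unique.

**Lemma 5** *Let $\ell\ge0$ be a bounded function on a finite measure space, with $\beta\int(\ell-\beta)_+\le U$ for all $\beta\ge0$. For any set $A$ of measure $\kappa$ and any $b\ge0$,*
$$\int_A\ell\le2\sqrt{U\kappa},\qquad b\int_A(\ell-b)\le U-\big(\sqrt U-b\sqrt\kappa\big)^2 .$$

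PROOF: For $\kappa>0$, take $\beta=\frac1{2\kappa}\int_A\ell$ in $\beta\int_A(\ell-\beta)\le U$. This gives the first bound, which implies the second. □

The next lemma is the central step. It says that in the market made by any $w$, the mixture $w^*$ would earn at least as much as $w$. This remains true if each spread is credited only with the swings that exceed it in equilibrium.

**Lemma 6** *For every mixture $w$,*
$$\pi(w)\le\int w^*(db)\;b\int_{I^*(v)>b}(I_w(v)-b)\,n(dv)\le\int u_w\,dw^* .$$

PROOF: The second inequality is immediate. For the first, let $h=I_w\circ D^*$ and $\mu=\delta_0+\lambda w^*$, so that $D^*(x)=\int(x-b)_+\mu(db)$. Substituting $v=D^*(x)$ in (5) gives
$$\lambda\pi(w)=\int\mu(db)\int_{x>b}\Big(2\int_b^xh-(x-b)h(x)\Big)\,n^*(dx).$$
Hence $\lambda$ times the middle expression of the lemma, minus $\lambda\pi(w)$, equals $\int E(b)\,\mu(db)$, where
$$E(b)=\int_{x>b}\Big(xh(x)-b^2-2\int_b^xh\Big)\,n^*(dx).$$
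We show that $E(b)\ge0$ for each $b\in\{0\}\cup\operatorname{supp}w^*$.

Let $\psi(y)=h(y)-y$, a Lipschitz function. The integrand of $E(b)$ equals
$$x\psi(x)-2\int_b^x\psi=(2b-x)\psi(b)+\int_b^x(2y-x)\psi'(y)\,dy.$$
Put $\gamma=c-u^*\ge0$. By (6) and Fubini's theorem,
$$E(b)=\psi(b)\gamma'(b)+\int_b^\infty\gamma'\psi' .$$
The first term vanishes, because $\psi(0)=0$ and $\gamma'=0$ on $\operatorname{supp}w^*$. By Lemma 4, the set $\{\gamma=0\}$ contributes nothing to the integral.

Let $(y_1,y_2)$ be a component of $\{y>b:\gamma(y)>0\}$. It carries no $w^*$-mass, so $D^*$ is affine on it. Since $I_w$ is concave, $\psi'$ is nonincreasing there. Integration by parts gives
$$\int_{y_1}^{y_2}\gamma'\psi'=\big[\gamma\psi'\big]_{y_1+}^{y_2-}-\int_{(y_1,y_2)}\gamma\,d\psi'\ \ge\ \big[\gamma\psi'\big]_{y_1+}^{y_2-}.$$
There are three kinds of endpoint.

- At a finite nonzero endpoint, $\gamma=0$.
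- Near $\infty$ we have $\psi'=0$, since both depths eventually have slope $1+\lambda$.
- At $y_1=0$ the contribution is $c(1-h'(0+))$. This is nonnegative, since $D^*$ is the identity near 0 and $I_w$ is 1-Lipschitz.

Summing over the components gives $E(b)\ge0$. □

**Theorem 2** *Let $w$ be a random mixture, and let $P=\mathbb E\,\pi(w)$. Suppose that $\mathbb E\,u_w(b)\le U:=P+\varepsilon$ for all $b$. Then $\varepsilon\ge0$, and:*

*(a) $|P-c|\le2\sqrt{c\varepsilon}$ and $|\sqrt U-\sqrt c|\le\sqrt\varepsilon$.*

*(b) $\sup_{v\le1}|\mathbb E\,I_w(v)-I^*(v)|\le4(\lambda\varepsilon/c)^{1/4}$. In particular, the equilibrium is unique.*

*(c) If $\operatorname{supp}n=[0,1]$, then $\mathbb E\int_0^1|I_w'-(I^*)'|\to0$ along any sequence of random mixtures with $\varepsilon\to0$.*

PROOF: Apply Lemma 5 to $\ell=I_w(v)$ on the product of the probability space with $n$. For $b\in\operatorname{supp}w^*$ take $A=\{I^*(v)>b\}$, which has measure $c/b^2$ by Lemma 4. Lemma 6 then gives
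$$P\le U-(\sqrt U-\sqrt c)^2 .$$
This proves $\varepsilon\ge0$ and the second claim of (a). It can also be written $(P+c)^2\le4c(P+\varepsilon)$, which is the first claim. Parts (b) and (c) are proved in Appendix A. □

## 4 Low Regret Determines the Price

We now let the weights change and the flow be arbitrary. Fix a swing measure $n$, and let $W(z)=\int(v-z)_+n(dv)$. Cut time into $K=\lfloor T/\tau\rfloor\ge1$ blocks of length $\tau$, and define
$$\xi=\frac1K\sum_{k=1}^K\sup_{z\ge0}\Big|\frac{Q^f_{k\tau}(z)-Q^f_{(k-1)\tau}(z)}\tau-W(z)\Big|,\qquad \eta=\xi+(1+\lambda)\Big(\frac1\tau+\frac{\tau(M+1)}T\Big).$$
The number $\xi$ does not depend on the MMs. It measures how far the flow's swings in a typical block are from $n$.

Let $w^k$ be the first mixture used in block $k$. Let $w$ be drawn uniformly from $w^1,\dots,w^K$.

**Lemma 7** *With absolute constants, and uniformly in $b\in[0,1]$, both $V_T(b)/T$ and $bQ_T^p(b)/T$ equal $\mathbb E\,u_w(b)+O(\eta)$. Also $V/T=\mathbb E\,\pi(w)+O(\eta)$.*

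PROOF: Fix block $k$. Let $M_k$ be the movement inside it, and let $\xi_k$ be its term in $\xi$. For all $t\ge0$ define
$$y_t=p_t+\lambda\int a_t\,dw^k\in[0,1+\lambda]. \tag{7}$$
This is the flow under which the fixed mixture $w^k$ would have produced the observed prices. Inside the block, $|y_t-f_t|\le\lambda M_k$ by (2).

Compare the windows of width $z$ driven by $y$ and by $f$ with a third window. The third starts the block at the position of the $f$-window and is then driven by $y$. By Lemma 1(b) and (c), the upward movement per round of the $y$-window in this block differs from $W(z)$ by at most
$$e_k=\xi_k+2\lambda M_k+(1+\lambda)/\tau .$$
Since $b\int W\,d\rho_b=u_{w^k}(b)$, Lemma 3 shows that the block average of $g_t(b)$ is within $2e_k$ of $u_{w^k}(b)$. Hence the block average of $\int g_t\,dw_t$ is within $2e_k+M_k$ of $\pi(w^k)$.

Now average over $k$, using $\frac1K\sum_kM_k\le2\tau M/T$. The leftover rounds contribute $O(\tau/T)$, and (3) completes the proof. □

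**Theorem 3** *There is an absolute constant $C_0$ with the following property. Take any flow in $[0,1]$, any weights, any swing measure $n$ and any $\tau\le T$. Put $\varepsilon=R_+/T+C_0\eta$. Then*
$$\Big|\frac VT-c\Big|\le2\sqrt{c\varepsilon}+\varepsilon,\qquad \sup_{v\le1}\Big|\frac1K\sum_kI_{w^k}(v)-I^*(v)\Big|\le4\Big(\frac{\lambda\varepsilon}c\Big)^{1/4}.$$

PROOF: By Lemma 7, $w$ satisfies the hypothesis of Theorem 2, and $|V/T-P|\le\varepsilon$. □

### 4.1 Multiplicative Weights

Run the master algorithm of [1] with Multiplicative Weights on the grid $\{0,1/T,\dots,1\}$, with learning rate $\sqrt{(\log T)/T}$. The payoffs $V_t(b)-V_{t-1}(b)$ are bounded, so $M=O(\sqrt{T\log T})$.

The usual regret bound for this deterministic algorithm holds for every payoff sequence, including one that depends on the weights. By summation by parts and (3), the algorithm's total payoff is $V+O(1+M)$. By Lemma 1(a), restricting to the grid costs $O(1)$. Hence $R\le O(\sqrt{T\log T})$ for every flow and every $\lambda$. With $\tau=\lceil T^{1/4}\rceil$, Theorem 3 holds with
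$$\varepsilon=O\big(\xi+(1+\lambda)T^{-1/4}\sqrt{\log T}\big).$$

### 4.2 Ergodic flows

**Lemma 8** *A nonconstant stationary ergodic flow in $[0,1]$ has a nonrandom swing measure $n$ such that, almost surely, $Q^f_T/T\to W$ uniformly and $\liminf_{\tau\to\infty}\limsup_{T\to\infty}\xi=0$.*

This $n$, normalized, is the limiting distribution of swing sizes in Theorem 1, and $w^*$ is its equilibrium.

PROOF OF THEOREM 1: Since $M=o(T)$, Lemma 8 lets us choose $\tau=\tau(T)\to\infty$ so that $\eta\to0$. Then $\varepsilon\to0$, and part 1 follows from Theorem 3.

*Part 2.* Let $N_T(b)$ be the number per round of price swings larger than $b$, and let $\hat u(b)=bQ^p_T(b)/T$. By Lemma 2, $\hat u$ is 1-Lipschitz. By Lemma 7 and Theorem 2(a), $\hat u\le U_T$ for some $U_T\to c$. By Lemmas 6 and 7, $\int\hat u\,dw^*\ge c-o(1)$. These three facts force $\hat u(b)\to c$ at each $b\in\operatorname{supp}w^*$.

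Apply Lemma 5 to the observed swings, with $A=\{\ell>b\}$. It gives
$$b^2N_T(b)\le4U_T,\qquad \big(\sqrt{U_T}-b\sqrt{N_T(b)}\big)^2\le U_T-\hat u(b),$$
and both claims follow.

*Part 3.* Fix a rational $\delta\in(0,1)$. We have $\Pr[f_1\le\delta]>0$. Otherwise the $f$-window of width $1-\delta$ would never move down, giving $W(1-\delta)=0$, although $1\in\operatorname{supp}n$.

Call round $t$ *good* if $f_s\le\delta$ for some $s\le t$ in the same block. By the ergodic theorem, for each $r$ the fraction of other rounds has limit superior at most $\Pr[f_1,\dots,f_r>\delta]$. This probability tends to 0 as $r\to\infty$. So all but $o(T)$ rounds are good.

Let $t$ be a good round in block $k$, and take $y$ from (7). At time $s$, both $a^f_s(z)$ and $a^y_s(z)$ lie in $[0,\delta+\lambda M_k]$. By Lemma 1(b), they are within $\delta+\lambda M_k$ of each other at time $t$. Lemma 3, applied to $(p,y)$ and to $(p^*,f)$, gives
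$$|p_t-p_t^*|\le\delta+2\lambda M_k+\Big|\int a_t^f\,d(\nu_{w^k}-\nu^*)\Big|.$$
The function $a_t^f$ is 1-Lipschitz and vanishes beyond 1, and the two measures have equal mass. Integration by parts therefore bounds the last term by $\int_0^1|I_{w^k}'-(I^*)'|$. Its average over $k$ tends to 0 by Theorem 2(c), and so does the average of $M_k$. Letting $\delta\to0$ finishes the proof. □

### 4.3 Market makers who account for their impact

Suppose that $m$ MMs each supply a fraction $1/m$ of the liquidity. Then $w_t$ is the average of their mixtures, and $V$ is the average of their values per unit of liquidity. Both (3) and Lemma 7 hold with $M$ equal to the average of their movements.

Define the *counterfactual regret* of an MM by replacing its weights with the best fixed $\delta_b$, keeping its rivals' weight sequences, and recomputing all prices from (2).

**Corollary 1** *Let the flow be as in Theorem 1, and let $m\ge\lambda$. Almost surely, if every MM has counterfactual regret at most $o(T)$ and movement $o(T)$, then every limit point $P$ of $V/T$ satisfies $(P-c)^2\le12(\lambda/m)\,cP$. Hence $P=c(1+O(\sqrt{\lambda/m}))$.*

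PROOF: Put $r=1+\lambda/m$. A deviation changes $w$ to a mixture $w'$ with $D_{w'}(\ell)\le D_w(\ell)+\lambda\ell/m\le D_w(r\ell)$. Thus $I_{w'}\ge I_w/r$, and a deviation to the spread $b/r$ has $u_{w'}(b/r)\ge u_w(b)/r^2$.

Choose $\tau$ so that $\eta\to0$. Apply Lemma 7 to the actual market and to each deviation, and average over the MMs. This gives $\mathbb E\,u_w(b)\le r^2\,\mathbb E\,\pi(w)+o(1)$ uniformly in $b$. Since $r^2-1\le3\lambda/m$, Theorem 2(a) yields the claim. □

## 5 The Equilibrium Impact Curve

A Brownian motion with variance $2c$ per unit time makes swings larger than $b$ at rate $c/b^2$ [19]. So $\sqrt c$ measures the volatility of the price. In the same units,
$$\sigma(v)=\sup_{y\le v}y\sqrt{N(y)}$$
measures the volatility of the flow on scales up to $v$. In Kyle's model [14], impact per share is the ratio of price volatility to flow volatility. Here a version of that rule holds at every scale.

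**Theorem 4** *For every swing measure, every $\lambda>0$ and every $v>0$,*
$$\frac18\min\Big\{1,\frac{\sqrt c}{\sigma(v)}\Big\}\le\frac{I^*(v)}v\le2\min\Big\{1,\frac{\sqrt c}{\sigma(v)}\Big\},\qquad \frac{\sigma(1)}{2(1+\lambda)}\le\sqrt c\le\frac{8\sigma(1)}{1+\lambda}.$$

PROOF: Lemma 5 gives
$$\int_{(y,\infty)}I^*\,dn\le2\sqrt{cN(y)}. \tag{8}$$
Hence $I^*(y)\sqrt{N(y)}\le2\sqrt c$. Since $I^*(v)/v$ is nonincreasing and at most 1, the upper bound follows.

For the lower bound, note that $I^*(v)=v$ if no knot lies in $[0,v]$. Otherwise let $z$ be the largest such knot. Then $I^*(z)=\sqrt{c/N(z)}$, and $I^*$ is affine on $[z,v]$.

If $N(v)>N(z)/16$, then $I^*(v)\ge I^*(z)\ge\frac14\sqrt{c/N(v)}\ge v\sqrt c/(4\sigma(v))$.

If not, let $y\in(z,v]$ be the least point with $N(y)\le N(z)/16$. Then $\sigma(v)\ge y\sqrt{N(z)}/4$. Let $s$ be the slope of $I^*$ on $[z,v]$. From $u^*(I^*(z))=c$ and (8),
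$$\sqrt{cN(z)}=\int_{(z,\infty)}(I^*-I^*(z))\,dn\le syN(z)+\tfrac12\sqrt{cN(z)}.$$
So $s\ge\sqrt c/(8\sigma(v))$, and $I^*(v)\ge sv$ by concavity.

Finally, $c\le\sup_b b\int_b^\infty N\le\sigma(1)^2$. Letting $v\to\infty$, so that $I^*(v)/v\to1/(1+\lambda)$, gives the bounds on $c$. □

Power-law flows can be solved exactly. Let $0<\alpha<2$ and $\alpha(1+\lambda)>2$. Define $0<z_1<z_2<1$ by
$$\int_1^{1/z_2}r^{-\alpha}dr=\frac2\alpha,\qquad z_1=z_2\Big(\frac2{\alpha(1+\lambda)}\Big)^{2/(2-\alpha)}.$$

**Theorem 5** *With these parameters, suppose that $N(v)=Cv^{-\alpha}$ on $[z_1,1)$ and $N(v)\le Cv^{-\alpha}$ below $z_1$. Then $c=Cz_1^{2-\alpha}$, the support of $w^*$ is $[z_1,I^*(z_2)]$, and*
$$I^*(v)=v\ \text{ on }[0,z_1],\qquad I^*(v)=z_1(v/z_1)^{\alpha/2}\ \text{ on }[z_1,z_2].$$
*Beyond $z_2$ the slope of $I^*$ is $1/(1+\lambda)$.*

PROOF: Call the stated function $I$. Its left slope at $z_2$ is $1/(1+\lambda)$. So it is the impact curve of a mixture supported on $[z_1,b_2]$, where $b_2=I(z_2)$. Let $L(y)=N(I^{-1}(y))$, so that $u(b)=b\int_b^\infty L$. Let $c$ denote the stated value.

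On $[z_1,b_2]$ we have $L(y)=c/y^2$. By the choice of $z_2$,
$$\int_{b_2}^\infty L=\frac{\alpha b_2}{2z_2}\int_{z_2}^1N=b_2N(z_2)=\frac c{b_2}.$$
Hence $u=c$ on $[z_1,b_2]$.

Below $z_1$ we have $L(y)\le c/y^2$. On $[b_2,I(1))$ we have $L(y)\ge c/y^2$, because the tangent line lies above the power function. Comparing with the values at $z_1$ and $b_2$ gives $u\le c$ in both ranges. From $I(1)$ onward, $u=0$. The mixture is therefore an equilibrium, and it is the only one by Theorem 2. □

The ratio $z_2/z_1$ grows without bound as the MMs supply more of the liquidity. For $\alpha=1$ we get $z_2=e^{-2}$ and the square-root curve $I^*(v)=\sqrt{z_1v}$ on $[z_1,z_2]$. The mixture then puts mass $1/\lambda$ on its smallest spread and is otherwise uniform.

These statements concern swings. We do not claim that the price is a martingale, or that $I^*$ is the impact of an individual large order as measured in empirical work.

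## A Omitted proofs

**Proof of Lemma 2.** The function $b\mapsto\sum_j(\ell_j-b)_+$ determines the multiset, which gives uniqueness.

For existence, append the value 0 to $x$. This appends 0 to $y$ and causes no upward movement. Inserting or removing intermediate points of a monotone move does not affect the windows. So we may view $x$ as a sequence of alternately rising and falling legs. The legs of $y$ occupy the same time intervals. We use induction on the number of legs, the case of no legs being trivial.

Take the earliest shortest leg of $x$. Say it runs from $r$ to $r'$ and has length $\ell$. It is not the last leg, because the last leg falls to 0 and is at least as long as its predecessor. Hence the next leg returns to the level $r$.

Suppose the chosen leg rises; the other case is symmetric. At its start, every window either has left endpoint $r$ or contains $r'$. At time 0 the first alternative holds. At a later time, the previous leg fell from a level of at least $r'$, and a window that it did not push still contains that level. In both cases the window of width $b$ rises by $(\ell-b)_+$ during the leg, and is restored when $x$ returns to $r$.

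Deleting the loop $r\to r'\to r$ therefore removes two legs and reduces $Q^x(b)$ by $(\ell-b)_+$. It leaves the windows unchanged at all other times.

Every leg of $x$ moves the window of width $b$ by at least $(\ell-b)_+$. So every leg of $y$ has length at least $D_w(\ell)$, with equality for the chosen leg. Moreover, $y$ returns to its starting level exactly when $x$ returns to $r$. The preceding argument used only that the leg was shortest and not last. It thus applies to $y$, and the deletion reduces $Q^y(z)$ by $(D_w(\ell)-z)_+$. The shortened paths satisfy the same relation, which completes the induction.

There is one swing for each rising leg of the original path, and each swing is a difference of two of its values. □

**Proof of Lemma 3.** Let $v_j$ be the swings of $y$. By Lemma 2,
$$Q_t^x(b)=\sum_j(I_w(v_j)-b)_+=\int\sum_j(v_j-z)_+\,\rho_b(dz),$$
which is the first identity.

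For the second, take $b=0$, so that $\rho_0=\delta_0-\nu_w$. Append a large value $L$ to $x$. This appends $D_w(L)$ to $y$. The left side of the first identity increases by $L-x_t$. The right side increases by
$$\int\big(D_w(L)-z-a_t^y(z)\big)\,\rho_0(dz)=L-y_t+\int a_t^y\,d\nu_w .$$
Equating the two increases gives the claim. □

**Proof of Theorem 2(b).** For an impact curve $I$, put $r_I(z)=I(z)\sqrt{N(z)}-\sqrt c$.

First consider a nonrandom mixture $w$ with $u_w\le U'=\pi(w)+\varepsilon'$. Apply Lemma 5 with $A=\{I_w(v)>b\}$ and integrate against $w$. This gives
$$\int\Big(\sqrt{U'}-b\sqrt{N(D_w(b))}\Big)^2w(db)\le\varepsilon'.$$
By part (a), $|\sqrt{U'}-\sqrt c|\le\sqrt{\varepsilon'}$. The triangle inequality and the bound on $\nu_w$ following (4) give $\int r_{I_w}^2\,d\nu_w\le4\lambda\varepsilon'$. Since $\nu_w$ has mass at most 1,
$$\int|r_{I_w}|\,d\nu_w\le2\sqrt{\lambda\varepsilon'}. \tag{9}$$

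Return to the random mixture. Let $\bar I$ equal $\mathbb E\,I_w$ on $[0,1]$ and have slope $1/(1+\lambda)$ afterwards. Let $J=(\bar I+I^*)/2$. Both are impact curves with knots in $[0,1]$. Their measures are $\bar\nu$ and $(\bar\nu+\nu^*)/2$. Because $\pi$ is affine and $u$ is convex in the curve, (9) applies to $\bar I$ with $\varepsilon'=\varepsilon$, and to $J$ with $\varepsilon'=\varepsilon/2$.

Let $G=\bar I-I^*$. Direct expansion gives
$$\tfrac12\sqrt c\,G=Jr_{\bar I}-\bar Ir_J=I^*r_J-Jr_{I^*}.$$
Use the first form on $\operatorname{supp}\bar\nu$. Use the second on $\operatorname{supp}\nu^*$, where $r_{I^*}=0$ by Lemma 4. All three curves are at most 1 on $[0,1]$, so
$$\tfrac12\sqrt c\int|G|\,d(\bar\nu+\nu^*)\le\int|r_{\bar I}|\,d\bar\nu+\int|r_J|\,d(\bar\nu+\nu^*)\le(2+2\sqrt2)\sqrt{\lambda\varepsilon}.$$
We have $G(0)=0$ and $G'(v)=(\bar\nu-\nu^*)((v,\infty))$. Therefore
$$\sup_{v\le1}G(v)^2\le\int_0^1(G')^2=\int G\,d(\bar\nu-\nu^*)\le10\sqrt{\lambda\varepsilon/c},$$
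which gives the stated bound.

A second equilibrium has $\varepsilon=0$, so its curve agrees with $I^*$ on $[0,1]$. By Lemma 4, neither curve has a knot in $[1,\infty)$. The curves are therefore equal, and so are the mixtures. □

**Proof of Theorem 2(c).** Let $z$ be a knot of $I^*$, and let $b=I^*(z)$. Using $(I_w-b)_+=(I_w-b)+(b-I_w)_+$, we get
$$b\int_{v>z}\mathbb E(b-I_w(v))_+\,n(dv)\le U-b\int_{v>z}(\mathbb E\,I_w(v)-b)\,n(dv).$$
By (a) and (b), the right side tends to $c-u^*(b)=0$. Since $I_w$ is 1-Lipschitz, the left side is at least $b\,n((z,z+\delta))\,\mathbb E(b-I_w(z)-\delta)_+$. For every $\delta>0$, the interval $(z,z+\delta)$ has positive measure, because $z<1$ and $n$ has full support. Hence $\mathbb E(I^*(z)-I_w(z))_+\to0$.

Now let $v>0$ be a point that is not a knot. It lies in a component of $(0,\infty)\setminus\operatorname{supp}\nu^*$. On a bounded component, $I^*-I_w$ is convex, so it is at most its larger endpoint value. On the unbounded component it is nonincreasing. Every finite endpoint is a knot or 0. Thus $\mathbb E(I^*(v)-I_w(v))_+\to0$ for all $v$.

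Together with (b), this gives $\mathbb E|I_w(v)-I^*(v)|\to0$ for $v\le1$. The derivative of a concave function lies between its forward and backward difference quotients. So $I_w'(v)\to(I^*)'(v)$ in probability at each $v\in(0,1)$ where $I^*$ is differentiable. Bounded convergence finishes the proof. □

**Proof of Lemma 8.** Let $F_{s,\tau}(z)$ be the upward movement of the window of width $z$ along the path $(0,f_{s+1},\dots,f_{s+\tau})$. By Lemma 1(c), it is within 1 of $Q^f_{s+\tau}(z)-Q^f_s(z)$. For the same reason, $F_{s,\tau}(z)+1$ is a stationary subadditive array. Kingman's subadditive ergodic theorem shows that $F_{0,\tau}(z)/\tau$ converges almost surely to a constant $W(z)$.

By Lemma 2, the functions $F_{0,\tau}/\tau$ are convex, nonincreasing and 1-Lipschitz, and they vanish for $z\ge1$. So the convergence is uniform, and $W(z)=\int(v-z)_+n(dv)$ for a measure $n$ on $(0,1]$ of mass at most 1.

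This measure is nonzero. Indeed, $W(0)=\mathbb E(f_2-f_1)_+$. If that were 0, stationarity would give $f_2=f_1$ almost surely, and ergodicity would make the flow constant.

Finally, let $X_{s,\tau}=\sup_z|F_{s,\tau}(z)/\tau-W(z)|$. By bounded convergence, $\mathbb E\,X_{0,\tau}\to0$. For fixed $\tau$, the sequence $(X_{k\tau,\tau})_k$ is stationary. By Birkhoff's theorem its averages converge almost surely to some $Y_\tau$ with $\mathbb E\,Y_\tau=\mathbb E\,X_{0,\tau}$. Fatou's lemma gives $\liminf_\tau Y_\tau=0$ almost surely. Since $\limsup_T\xi\le Y_\tau+1/\tau$, the lemma follows. □
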